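# Two-Sided Bounds for the Probability of Overfitting of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

Since the work of Vapnik and Chervonenkis [1], statistical learning theory has sought bounds for the probability of overfitting that are accurate for the problem at hand. Vorontsov [2] found an exact formula with one hypergeometric term per algorithm. It requires a restrictive structural hypothesis, and its extension to arbitrary sets of algorithms is a signed sum of uncontrolled length. Exact values are now available for several model families [3–5] and for threshold rules [6], while the splitting and connectivity bound [7] applies to general sets but is one-sided.

In this paper, the structural hypothesis is removed at the price of constants. Consider empirical risk minimization with binary loss over any finite set of algorithms, with ties broken by an order independent of the training set. Its probability of overfitting, however small, is bounded above and below by sums with one nonnegative hypergeometric term per algorithm. These sums involve only the error counts of the algorithms, their Hamming distances, and the probabilities with which they are selected. The constants depend only on the ratio of the training and test lengths and on an arbitrarily small relative tolerance in the overfitting threshold. Examples show that neither the selection probabilities nor the dependence on this ratio can be dispensed with.

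We use the setting of [2]. Let $\mathbb X=\{x_1,\dots,x_L\}$ be a general sample and $A$ a finite set of algorithms. An algorithm is identified with its error vector $a\in\{0,1\}^L$. Write $n(a,X)$ for the number of errors of $a$ on $X\subseteq\mathbb X$, put $m_a=n(a,\mathbb X)$, and let $\rho$ be the Hamming distance. The training set $X$ is uniformly distributed over the $\ell$-element subsets of $\mathbb X$, and the test set $\bar X=\mathbb X\setminus X$ has length $k=L-\ell$. Throughout,
$$p=\ell/L,\qquad 0<\theta\le p\le 1-\theta .$$
A logical expression in square brackets denotes its indicator.

A learning method $\mu$, possibly randomized, assigns an algorithm $\mu(X)\in A$ to $X$. An *empirical risk minimization (ERM) method* returns the first minimizer of $n(a,X)$ in a linear order on $A$. The order is either fixed or random and independent of $X$. This covers uniformly random tie-breaking, as well as the *pessimistic* method of [2], which prefers larger $m_a$. For $\varepsilon>0$, the probability of overfitting is
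$$Q_\varepsilon=\mathrm P\left[\frac{n(\mu(X),\bar X)}{k}-\frac{n(\mu(X),X)}{\ell}\ge\varepsilon\right]=\mathrm P[Z_\mu\ge t],$$
where
$$Z_a=pm_a-n(a,X),\qquad Z_\mu=Z_{\mu(X)},\qquad t=\frac{\varepsilon\ell k}{L}.$$
The letter $t$ always has this meaning. For a fixed algorithm, the tail of $Z_a$ is hypergeometric:
$$H_a(y):=\mathrm P[Z_a\ge y]=H_L^{\ell,m_a}(pm_a-y),\qquad H_L^{\ell,m}(z)=\sum_{j\le z}\binom mj\binom{L-m}{\ell-j}\Big/\binom L\ell .$$

Put $P_a=\mathrm P[\mu(X)=a]$. Suppose that each event $\mu(X)=a$ has the form $X_a\subseteq X$, $X'_a\subseteq\bar X$ for some *generating* set $X_a$ and *destroying* set $X'_a$. Then [2, Theorem 1] expresses $Q_\varepsilon$ as a sum over $a$ of $P_a$ times a hypergeometric distribution function. In general, [2, Theorems 2 and 3] use expansions
$$[\mu(X)=a]=\sum_{v\in V_a}c_{av}[X_{av}\subseteq X][X'_{av}\subseteq\bar X]\tag{1}$$
and give one term for each pair $(a,v)$. Even two algorithms may require exponentially many terms (Theorem 6 below). For the pessimistic method, the bound of [7] is
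$$Q_\varepsilon\le\sum_{a\in A}\frac{\binom{L-u_a-q_a}{\ell-u_a}}{\binom L\ell}\,H_{L-u_a-q_a}^{\ell-u_a,\,m_a-q_a}\Big(\frac\ell L(m_a-\varepsilon k)\Big).\tag{2}$$
Here $u_a$ counts the algorithms $b\ge a$ with $\rho(a,b)=1$, and $q_a$ counts the errors of $a$ that are avoided by some algorithm $b\le a$; vectors are compared coordinatewise. This bound has one term per algorithm, but it is not tight up to constants (Theorem 4).

Two effects that reduce overfitting, splitting and similarity, were singled out in [2]. We measure them as follows.

**Splitting.** Algorithms with many errors are rarely selected. This is recorded by the probability vector $P=(P_a)_{a\in A}$.

**Similarity.** For a probability vector $\pi$ on $A$, define
$$\Phi_a^\pi(s)=-\ln\sum_{b\in A}\pi_b\,e^{-s^2\rho(a,b)},\qquad \gamma_a^\pi=\int_0^1\big(\Phi^\pi_a(s)-1\big)_+\frac{ds}{s^2},\qquad \gamma_a=\gamma_a^P .$$
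The function $\Phi^\pi_a$ is nonnegative and nondecreasing. The number $\gamma_a$ is small if training usually returns an algorithm similar to $a$. For $N$ equiprobable algorithms at mutual distance $D$, with $N$ and $D$ large, it is of order $\min\{D,\sqrt{D\ln N}\}$.

The generating and destroying sets are replaced by a shift of the hypergeometric argument:
$$B_\varepsilon(\lambda)=\sum_{a\in A}P_a\,H_L^{\ell,m_a}\Big(\frac\ell L(m_a-\varepsilon k)+\lambda\gamma_a\Big)=\sum_{a\in A}P_aH_a(t-\lambda\gamma_a).$$

**Theorem 1.** *For every $\theta\in(0,1/2]$ and $\kappa\in(0,1]$, there is a constant $C=C(\theta,\kappa)$ such that, for all $L,\ell$ with $\theta\le\ell/L\le1-\theta$, every set $A$, every ERM method, and every $\varepsilon>0$,*
$$\frac1C\,B_{(1+\kappa)\varepsilon}\Big(\frac1C\Big)\ \le\ Q_\varepsilon\ \le\ C\,B_{\varepsilon/(1+\kappa)}(C).$$
*The upper bound holds for every learning method.*

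There are no additive remainders and no factors depending on $L$ or $|A|$. On the other hand, the constants are large and have not been optimized, and the theorem takes the $P_a$ as data. Where the exact formulas of [2] can be evaluated, they remain more precise.

Theorem 1 is a consequence of two more detailed statements.

**Theorem 2.** *Let $\mu$ be any learning method, $\pi$ a probability vector on $A$, and $\kappa\in(0,1]$. Suppose that $\pi=P$ or $t\ge100/\kappa$. Then, with $C_1=C_1(\theta,\kappa)$,*
$$Q_{(1+\kappa)\varepsilon}\le C_1\sum_{a\in A}\pi_aH_a(t)+\sum_{a\in A}P_a\Big[\gamma_a^\pi\ge\frac{\kappa^2t}{1600}\Big].$$

For $t\ge100/\kappa$, one may thus choose $\pi$ freely and replace the $P_a$ by any upper estimates.

**Theorem 3.** *There is a constant $K=K(\theta)\ge1$ such that, for every ERM method and every $\varepsilon>0$,*
$$\sum_{a\in A}P_aH_a(t)\le Q_\varepsilon,\qquad \sum_{a\in A}P_a[\gamma_a\ge Kt]\le Q_\varepsilon+KQ_\varepsilon^2 .$$

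*Proof of Theorem 1.* By Lemma 1 below, $H_a(0)\ge\alpha_0$ for all $a$, where $\alpha_0=\alpha_0(\theta)>0$. Put $\lambda=1600/\kappa^2$. Then $[\gamma_a\ge t/\lambda]\le H_a(t-\lambda\gamma_a)/\alpha_0$, so Theorem 2 with $\pi=P$ gives
$$Q_{(1+\kappa)\varepsilon}\le(C_1+1/\alpha_0)B_\varepsilon(\lambda).$$
Next, if $\gamma_a<Kt$, then $H_a((1+\kappa)t-\kappa\gamma_a/K)\le H_a(t)$. Hence Theorem 3 gives
$$B_{(1+\kappa)\varepsilon}(\kappa/K)\le(2+K)Q_\varepsilon .$$
Since $B_\varepsilon(\lambda)$ is nondecreasing in $\lambda$, a single constant $C$ serves in both inequalities. ∎

It was asked in [2] whether overfitting is connected with subtler properties of learning methods than those already examined. The following corollary answers this for ERM, up to constants depending on $\theta$.

**Corollary.** *Let $\mu$ be an ERM method on $A$, and let $\mu'$ be any learning method on a set $A'$, with the same $L$ and $\ell$. Suppose that a bijection $A\to A'$ preserves error counts, Hamming distances, and selection probabilities. Then $Q_{C\varepsilon}(\mu')\le C\,Q_\varepsilon(\mu)$ for all $\varepsilon>0$, where $C=C(\theta)$. If $\mu'$ is also an ERM method, the same holds with $\mu$ and $\mu'$ interchanged.*

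*Proof.* The quantities $P_a$, $H_a$, and $\gamma_a$ are the same for both methods. Apply Theorem 2 to $\mu'$ with $\pi=P$, $\kappa=1$, and $1600K\varepsilon$ in place of $\varepsilon$. Then Theorem 3 for $\mu$ gives $Q_{3200K\varepsilon}(\mu')\le(C_1+1+K)Q_\varepsilon(\mu)$. ∎

**Relation to chaining and information bounds.** Upper bounds in terms of the prior mass near the selected algorithm are known from PAC-Bayesian chaining [8] and from the pointwise bounds of [9]. Localized upper bounds for sampling without replacement are given in [10, 11]. Two-sided estimates of the risk of an empirical minimizer through localized suprema appear in [12, 13].

The closest two-sided results in terms of the law of a selected index concern expectations. They cover the maximum of independent Gaussian scores [14], and the largest mean over all couplings with a prescribed index law for Gaussian [15, 16] and Bernoulli [17] processes. The shift $\gamma_a$ is a truncated pointwise version of the rate–distortion integral of [16, 17]. Lemma 3 below follows the technique of [8], and inequality (6) in Lemma 4 is a special case of the theorem of Liu and Zadik [17], up to the constant. What is added here is a matching pair of bounds for the whole upper tail of the overfitting of a given ERM method, with only a constant factor lost in the probability.

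**Deviations of fixed algorithms.** Put
$$\sigma_a=\min\{m_a,L-m_a\},\qquad \psi(D,u)=\min\{D,\sqrt{Du}\},$$
$$\beta=\theta^2/72,\qquad\alpha=(1-e^{-\beta})^2,\qquad\alpha_0=\alpha/e,\qquad u_0=4+4\ln(1/\alpha).$$

**Lemma 1.** *Let $(Z,D)$ be either $(\pm Z_a,\sigma_a)$ or $(Z_a-Z_b,\rho(a,b))$.*

(i) *We have $|Z|\le D$, $\mathrm Ee^{\lambda Z}\le e^{\lambda^2D/4}$ for real $\lambda$, and $\mathrm P[Z>\psi(D,u)]\le e^{-u}$ for $u>0$.*

*For the remaining assertions, assume in the second case that $|m_a-m_b|\le k$.*

(ii) *For $u\ge1$, $\mathrm P[Z\ge\beta\psi(D,u)]\ge\alpha e^{-u}$. In particular, $H_a(0)\ge\alpha_0$.*

(iii) *If $u\ge u_0$ and $\mathrm P[Z\ge y]\le e^{-u/2}$, then $\psi(D,u)\le2y/\beta$.*

*Proof.* (i) The variable $n(a,X)$ is distributed as the sum of $m_a$ draws without replacement from a binary population with mean $p$. Thus $|Z_a|\le m_a$, and $\mathrm Ee^{\lambda Z_a}\le e^{\lambda^2m_a/8}$ by Hoeffding's inequality [18]. Complementing $a$ changes the sign of $Z_a$, so $m_a$ can be replaced by $\sigma_a$. For $Z_a-Z_b$, cancel the common errors and apply the Cauchy–Schwarz inequality to the two remaining sets. The tail bound follows from Chernoff's inequality and $Z\le D$.

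(ii) The case $D=0$ is trivial, so let $D\ge1$. Write $Z=\sum_iv_i(p-[x_i\in X])$ with $v_i\in\{-1,0,1\}$. Each of these three values is avoided by at least $\theta D/2$ coordinates. This is clear for $Z=\pm Z_a$, and for the value $0$ when $v=a-b$. In the latter case, $|\sum_i v_i|\le k$ implies that each of the values $\pm1$ occurs at most $(L+k)/2$ times, and hence is avoided at least $\ell/2\ge\theta D/2$ times.

Take a maximal family of disjoint pairs $\{i,j\}$ with $v_i\ne v_j$. The unpaired coordinates share one value, so there are at least $\theta D/4$ pairs. Each pair is split between $X$ and $\bar X$ with probability at least $2p(1-p)\ge\theta$. The number $R$ of split pairs therefore satisfies $\mathrm ER\ge\theta^2D/4$.

Now exchange the two objects of each pair independently with probability $1/2$. This preserves the law of $X$. Given the original partition, the new value of $Z$ is its conditional mean $U$ plus $R$ independent symmetric signs with coefficients at least $1/2$, and $\mathrm EU=0$. For $0\le\lambda\le1$ we have $\ln\cosh(\lambda/2)\ge\lambda^2/9$, so Jensen's inequality gives
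$$\mathrm Ee^{\lambda Z}\ge\mathrm Ee^{\lambda U+\lambda^2R/9}\ge e^{2\beta\lambda^2D}.$$
Take $\lambda=\min\{1,\sqrt{u/D}\}$ and $z=\lambda^2D\in[1,u]$. By the Paley–Zygmund inequality and (i),
$$\mathrm P[\lambda Z\ge\beta z]\ge(1-e^{-\beta z})^2\frac{(\mathrm Ee^{\lambda Z})^2}{\mathrm Ee^{2\lambda Z}}\ge\alpha e^{-z}\ge\alpha e^{-u}.$$
It remains to note that $z/\lambda=\psi(D,u)$.

(iii) Since $\alpha e^{-u/4}>e^{-u/2}$, part (ii) implies $\beta\psi(D,u/4)<y$. Also, $\psi(D,u)\le2\psi(D,u/4)$. ∎

**Lemma 2.** (i) *For $y>0$ and $0<\kappa\le1$, $H_a((1+\kappa)(y+1))\le H_a(y)^{1+\kappa}/\alpha_0$.*

(ii) *For every $T\ge1$, there is $c=c(\theta,T)>0$ such that, for all $a$ and $y\le T$, either $H_a(y)=0$ or $H_a(y)\ge c$.*

*Proof.* (i) The hypergeometric probabilities form a log-concave sequence, and hence so do their tails. Interpolate $-\ln H_a$ linearly between the points of $pm_a+\mathbb Z$, taking the value $+\infty$ to the right of the largest value of $Z_a$. The resulting function $g$ is convex and nondecreasing, and $g(y)\le-\ln H_a(y)\le g(y+1)$. By convexity,
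$$g((1+\kappa)(y+1))\ge(1+\kappa)g(y+1)-\kappa g(0).$$
Finally, $g(0)\le\ln(1/\alpha_0)$.

(ii) If $\sigma_a\ge T/\beta$, use Lemma 1(ii) with $u=T/\beta$. The case $\sigma_a=0$ is trivial. Otherwise, $Z_a$ is determined by the placement of $\sigma=\sigma_a<T/\beta$ objects in $X$ or $\bar X$. Place them one at a time. A nonzero conditional probability is at least $(\ell-i)/L$ or $(k-i)/L$, with $i<\sigma$ and a positive numerator. Since $r-i\ge r/(i+1)$ for integers $r>i\ge0$, every possible placement has probability at least $(\theta/\sigma)^\sigma$. ∎

**The upper bound.** An algorithm with small $\gamma_a^\pi$ cannot deviate much more than all the members of a set of nearly full $\pi$-measure. It is important that this set may depend on $X$. Put $s_j=2^{-j}$.

**Lemma 3.** *Fix $\pi$, an integer $J\ge1$, and $u>0$. With probability at least $1-e^{-u}$, the inequality*
$$Z_a\le\max_{b\in G}Z_b+6\gamma_a^\pi+2^J\big(14+u[J>1]\big)$$
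*holds simultaneously for all $a\in A$ and all $G\subseteq A$ with $\pi(A\setminus G)\le\frac12e^{-\Phi_a^\pi(s_J)}$.*

*Proof.* For $1\le j<J$, let
$$M_j=\sum_{b,b'}\pi_b\pi_{b'}\exp\Big(s_j(Z_b-Z_{b'})-\frac{s_j^2}4\rho(b,b')\Big).$$
By Lemma 1(i), $\mathrm EM_j\le1$. With probability at least $1-e^{-u}$, we therefore have $\ln M_j\le u+(J-j)\ln2$ for all $j<J$. On this event,
$$\sum_{j<J}2^j\ln M_j\le2^J(u+2)[J>1].\tag{3}$$

Fix a partition in this event, and fix $a$ and $G$. Put $\Phi_j=\Phi^\pi_a(s_j)$ and define probability vectors
$$g_j(b)=\pi_b\,e^{\Phi_j-s_j^2\rho(a,b)},\qquad 1\le j\le J.$$
By assumption, $g_J(G)\ge1/2$. Replace $g_J$ by its conditional distribution on $G$. Let $z_j$ and $r_j$ be the $g_j$-means of $Z_b$ and $\rho(a,b)$, and let $d_j\ge0$ be the relative entropy of $g_j$ with respect to $\pi$. Then $d_j+s_j^2r_j$ equals $\Phi_j$ for $j<J$ and is at most $\Phi_J+\ln2$ for $j=J$. In all cases it is at most $\varphi_j:=\Phi_j+1$.

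We have $Z_a-z_1\le r_1\le4\varphi_1$ and $z_J\le\max_{b\in G}Z_b$. Apply the variational inequality for relative entropy to $g_j\otimes g_{j+1}$ and $\pi\otimes\pi$. Together with the triangle inequality for $\rho$, it gives
$$s_j(z_j-z_{j+1})\le d_j+d_{j+1}+\frac{s_j^2}4(r_j+r_{j+1})+\ln M_j\le\varphi_j+\varphi_{j+1}+\ln M_j .$$
Summing over $j$, we obtain
$$Z_a-z_J\le3\sum_{j\le J}2^j\varphi_j+\sum_{j<J}2^j\ln M_j .$$
Integration over the intervals $[s_j,2s_j]$ shows that $\sum_j2^j(\Phi_j-1)_+\le2\gamma_a^\pi$. Hence $\sum_{j\le J}2^j\varphi_j\le2\gamma_a^\pi+4\cdot2^J$. Combining this with (3) proves the lemma. ∎

*Proof of Theorem 2.* First let $t<100/\kappa$, so that $\pi=P$. An algorithm $a$ can satisfy $Z_a\ge t$ only if $H_a(t)>0$. By Lemma 2(ii),
$$Q_{(1+\kappa)\varepsilon}\le\sum_aP_a[H_a(t)>0]\le c^{-1}\sum_aP_aH_a(t).$$

Now let $t\ge100/\kappa$ and $R=\sum_a\pi_aH_a(t)$. Taking $C_1\ge e^{80/\kappa}$, we may assume that $R<e^{-80/\kappa}$. Choose $\eta=e^{-u}$ with $R<\eta<e^{-80/\kappa}$, and put
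$$\omega=\frac\kappa{16},\qquad c_0=\frac{\kappa\omega}{100}=\frac{\kappa^2}{1600},\qquad t'=\Big(1+\frac\kappa2\Big)t .$$

By Markov's inequality, the set $S=\{b:H_b(t)\le\eta^{1-\omega}\}$ satisfies $\pi(A\setminus S)\le\eta^\omega$. Since $t'\ge(1+4\omega)(t+1)$, Lemma 2(i) gives
$$H_b(t')\le\eta^{(1-\omega)(1+4\omega)}/\alpha_0\le\eta^{1+\omega}/\alpha_0,\qquad b\in S.$$
For the random set $G=\{b:Z_b<t'\}$, it follows that $\mathrm E\,\pi(S\setminus G)\le\eta^{1+\omega}/\alpha_0$. Outside an event of probability at most $\eta/\alpha_0$, we thus have
$$\pi(A\setminus G)\le2\eta^\omega.\tag{4}$$

Let $J$ be the least positive integer with $2^J\ge4c_0t/(\omega u)$. Monotonicity of $\Phi^\pi_a$ gives $\Phi_a^\pi(s)\le1+2s\gamma_a^\pi$ for $s\le1/2$. If $\gamma_a^\pi<c_0t$, then $\Phi_a^\pi(s_J)\le1+\omega u/2$. Since $\omega u>5$, this implies
$$\tfrac12e^{-\Phi_a^\pi(s_J)}\ge\frac{\eta^{\omega/2}}{2e}\ge2\eta^\omega .$$
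By (4), Lemma 3 applies to $G$ and to all such $a$.

The last term in Lemma 3 equals $28$ if $J=1$. If $J>1$, then $2^J<8c_0t/(\omega u)$ and $u>14$, so this term is at most $16c_0t/\omega$. With probability at least $1-(1+1/\alpha_0)\eta$, every $a$ with $\gamma_a^\pi<c_0t$ therefore satisfies
$$Z_a<t'+\frac{22c_0t}{\omega}+28\le t'+0.22\kappa t+0.28\kappa t=(1+\kappa)t .$$
Add the probability that $\mu$ selects an algorithm with $\gamma_a^\pi\ge c_0t$, and let $\eta\downarrow R$. ∎

**The lower bound.** Fix an algorithm $o\in A$ with the smallest $m_o$, and put $\Delta_a=p(m_a-m_o)\ge0$.

**Lemma 4.** *Let $o\in S\subseteq A$, let $\Delta_a\le\tau$ for all $a\in S$, and put $F=\max_{a\in S}(Z_a-Z_o)$. Then every probability vector $\pi$ supported on $S$ satisfies*
$$\Gamma(\pi):=\sum_a\pi_a\int_0^1\Phi_a^\pi(s)\frac{ds}{s^2}\le\frac{132}\theta\,(2\,\mathrm EF+\tau).$$

*Proof.* Let $w=\mathrm E\max_{b\in S}\langle Y,b\rangle$ for $Y$ uniform on $\{-1,1\}^L$. It suffices to prove that
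$$\theta w\le2\,\mathrm EF+\tau,\tag{5}$$
$$\Gamma(\pi)\le132\,w.\tag{6}$$

For (5), let $\zeta_i=(1-Y_i)/2$ and $N=\sum_i\zeta_i$. If $N\ge\ell$, choose $X$ uniformly among the $\ell$-subsets of $\{x_i:\zeta_i=1\}$. Otherwise, choose $\bar X$ uniformly among the $k$-subsets of $\{x_i:\zeta_i=0\}$. By symmetry, $X$ is uniform. Moreover,
$$\mathrm E\big(p-[x_i\in X]\mid Y\big)=\chi\,(N/L-\zeta_i),$$
where $\chi=\ell/N$ in the first case and $\chi=k/(L-N)$ in the second. In both cases $\chi\ge\theta$. The maximum below is nonnegative, since $o\in S$, so Jensen's inequality gives
$$\mathrm EF\ge\theta\,\mathrm E\max_{a\in S}\Big(\frac12\langle Y,a-o\rangle+\Big(\frac NL-\frac12\Big)(m_a-m_o)\Big)\ge\theta\Big(\frac w2-\frac\tau{2p}\Big).$$
This implies (5).

Inequality (6), with another constant, follows from [17, Theorem 2.2]. For completeness, we give a short proof for binary vectors. It follows the Bayesian scheme of [17, 19], using the binary symmetric channel. Given $a\in S$ and $s\in[0,1)$, let $Y$ now have independent sign coordinates with $\mathrm EY_i=s(2a_i-1)$. Let $b(y)$ be a maximizer of $\langle y,b\rangle$ over $S$.

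*Step 1: the decoding error.* Fix $a$ and put $f(y)=\max_{b\in S}\langle y,b-a\rangle\ge0$. At $s=0$ we have $\mathrm Ef(Y)=w$. Call a coordinate *agreeing* if $y_i=2a_i-1$, and let $M(y)$ be the number of agreeing coordinates with $b(y)_i\ne a_i$. Then
$$\rho(b(y),a)=2M(y)+f(y).$$
Reversing an agreeing coordinate never decreases $f$, and it increases $f$ by $2$ if $b(y)_i\ne a_i$. Each coordinate agrees with probability $(1+s)/2$, so differentiation gives $\frac d{ds}\mathrm Ef(Y)\le-\mathrm EM(Y)$. Consequently, $\mathrm Ef(Y)\le w$ and $\int_0^1\mathrm EM(Y)\,ds\le w$. Now draw $a$ from $\pi$ and put $r(s)=\mathrm E\rho(b(Y),a)$. We obtain
$$\int_0^1r(s)\,ds\le3w .$$

*Step 2: an upper bound for the information.* Let $I(s)$ be the mutual information between $a$ and $Y$. Let $Y_{-i}$ be $Y$ with the $i$th coordinate deleted, and put $v_i=\mathrm E(2a_i-1\mid Y_{-i})$. Give each coordinate its own parameter and differentiate the chain rule $I(a;Y)=I(a;Y_{-i})+I(a;Y_i\mid Y_{-i})$ in the $i$th parameter. This yields
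$$I'(s)=\sum_i\mathrm E\big(\operatorname{artanh}s-v_i\operatorname{artanh}(sv_i)\big)\le\frac s{1-s^2}\sum_i\mathrm E(1-v_i^2).$$
The inequality follows from the power series of $\operatorname{artanh}$ and $1-v^{2j+2}\le(j+1)(1-v^2)$.

Given $Y_{-i}$, any guess of $a_i$ based on $Y_i$ is wrong with probability at least $(1-|v_i|)(1-s)/2\ge(1-v_i^2)(1-s)/4$. Thus $I'(s)\le11\,s\,r(s)$ for $s\le1/2$. Since $I(0)=0$, changing the order of integration gives
$$\int_0^{1/2}I(s)\frac{ds}{s^2}\le11\int_0^{1/2}r(s)\,ds\le33w .$$

*Step 3: a lower bound for the information* (cf. [20]). Let $Q^a$ be the law of $Y$ given $a$. Compare the posterior distribution of $a$ with the distribution proportional to $\pi_a\sqrt{Q^a(Y)}$. Nonnegativity of their relative entropy, followed by Jensen's inequality, gives
$$I(s)\ge-\mathrm E\ln\sum_b\pi_b\sqrt{\frac{Q^b(Y)}{Q^a(Y)}}\ge-\sum_a\pi_a\ln\sum_b\pi_b(1-s^2)^{\rho(a,b)/2}\ge\sum_a\pi_a\Phi_a^\pi\Big(\frac s{\sqrt2}\Big).$$
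Again by Jensen's inequality, $\Phi_a^\pi(2s)\le8\Phi_a^\pi(s/\sqrt2)$. Therefore,
$$\Gamma(\pi)=\frac12\sum_a\pi_a\int_0^{1/2}\Phi_a^\pi(2s)\frac{ds}{s^2}\le4\int_0^{1/2}I(s)\frac{ds}{s^2}\le132\,w .\qquad∎$$

*Proof of Theorem 3.* Both sides of the first inequality are linear in the law of the tie-breaking order, so for that inequality we may fix the order. Suppose that $\mu(X)=a$. Exchange a training object on which $a$ errs with a test object on which it does not. Then $n(a,X)$ decreases by one, and no $n(b,X)$ decreases by more than one. Hence $a$ is still selected.

A uniformly random exchange of this kind takes the uniform distribution on $\{n(a,X)=j\}$ to that on $\{n(a,X)=j-1\}$, whenever both sets are nonempty. Thus $\mathrm P[\mu(X)=a\mid Z_a=z]$ is nondecreasing in $z$. Chebyshev's inequality for monotone functions gives
$$\mathrm P[\mu(X)=a,\ Z_a\ge t]\ge P_aH_a(t).$$
Summation over $a$ proves the first inequality.

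For the second inequality, take $K\ge e^{2u_0}$, so that we may assume $Q_\varepsilon<e^{-u_0}$. Choose $\eta=e^{-u}$ with $Q_\varepsilon<\eta<e^{-u_0}$. Algorithms with $m_a>m_o+k$ never minimize the empirical risk. Deleting them does not affect either side of the inequality, and it makes all of Lemma 1 applicable to $Z_a-Z_o$.

*Step 1: localization.* Put $W=Z_\mu-Z_o$. An ERM method maximizes $Z_a-\Delta_a$, so
$$W\ge\Delta_{\mu(X)}\ge0,\qquad Z_a-Z_o\le W+\Delta_a\quad\text{for all }a.\tag{7}$$
In particular, $\mathrm P[Z_o\ge t]\le\eta$. By Lemma 1(iii), $\psi(\sigma_o,2u)\le\sqrt2\,\psi(\sigma_o,u)\le3t/\beta$. Lemma 1(i) then gives $\mathrm P[-Z_o>3t/\beta]\le\eta^2$. Set
$$\tau=(1+3/\beta)t,\qquad S=\{a:\Delta_a\le\tau\}.$$
We obtain
$$P(A\setminus S)\le\mathrm P[W>\tau]\le\eta+\eta^2.\tag{8}$$

*Step 2: the radius of $S$.* Let $F$ be as in Lemma 4, and let $D=\max_{a\in S}\rho(a,o)$. By (7) and (8),
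$$\mathrm P[F>2\tau]\le2\eta\le e^{-u/2}\le1/2.\tag{9}$$
Apply Lemma 1(iii), with $y=3\tau$, to $Z_a-Z_o$ for an algorithm $a\in S$ at distance $D$ from $o$. Since $D$ is an integer and $u\ge1$,
$$\sqrt D\le\psi(D,u)\le6\tau/\beta.\tag{10}$$

*Step 3: the mean of $F$.* Write $X'\sim X$ if two training sets differ by one exchange. The Laplacian of this graph has smallest nonzero eigenvalue $L$ [21]. Hence
$$\operatorname{Var}F\le\frac1L\,\mathrm E\sum_{X'\sim X}\big(F(X)-F(X')\big)_+^2 .$$
If $a$ attains the maximum defining $F(X)$ and $v=a-o$, then the inner sum is at most $\sum_{i<j}(v_i-v_j)^2\le LD$. Thus $\operatorname{Var}F\le D$. By (9) and (10),
$$\mathrm EF\le2\tau+\sqrt{2D}\le(2+9/\beta)\tau.\tag{11}$$

*Step 4: algorithms with a large shift.* Let $T=\{a\in S:\gamma_a\ge Kt\}$, and suppose that $P(T)\ge\eta^2$. Let $\pi$ be $P$ conditioned on $T$. Then $P_b\ge\eta^2\pi_b$ for all $b$, so
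$$\Phi_a^P(s)\le\Phi_a^\pi(s)+2u .$$
The set $S$ has diameter at most $2D$, and $P(S)\ge1/2$. Hence we also have $\Phi_a^P(s)\le2Ds^2+1$ for $a\in S$. Together, these bounds give
$$\big(\Phi_a^P(s)-1\big)_+\le\Phi_a^\pi(s)+2\min\{u,Ds^2\},\qquad a\in T.$$
Integrate against $ds/s^2$ and average over $\pi$. Since $\int_0^1\min\{us^{-2},D\}\,ds\le2\psi(D,u)$,
$$Kt\le\sum_a\pi_a\gamma_a\le\Gamma(\pi)+4\psi(D,u).$$
By Lemma 4, (10), and (11), the right-hand side is at most $K_0t$, where $K_0$ depends only on $\theta$. For $K>K_0$ this is a contradiction. Thus $P(T)<\eta^2$, and (8) yields
$$\sum_aP_a[\gamma_a\ge Kt]\le\eta+2\eta^2 .$$
Letting $\eta\downarrow Q_\varepsilon$ completes the proof. ∎

**Special cases.** Three constructions explain the form of Theorem 1. The first shows that error counts cannot replace the selection probabilities as a measure of splitting.

**Theorem 4.** *For every $\eta>0$, there are $\ell=k$, $\varepsilon>0$, and sets $A,A'$ with the same error counts and Hamming distances such that, for the pessimistic method,*
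$$Q_\varepsilon(A)\ge1-\eta,\qquad Q_{\varepsilon'}(A')\le\eta\quad\text{for all }\varepsilon'>0 .$$
*The right-hand side of (2) is the same for $A$ and $A'$.*

*Proof.* A block consists of four objects with three distinguished pairs. These are $12,13,23$ for $A$ and $14,24,34$ for $A'$. Take $n2^n$ disjoint groups of $n$ blocks each. An algorithm is specified by a group and one distinguished pair in each of its blocks, and it errs exactly on these $2n$ objects. Add an error-free algorithm $o$, and pad the sample with objects on which no algorithm errs. Error counts and distances coincide for the two sets. In both, $u_a=0$ and $q_a=m_a$ in (2).

The method selects an algorithm other than $o$ exactly when some nonempty error set lies in $\bar X$. The overfitting then equals $\varepsilon=2n/k$, and otherwise it is zero.

Let $L=2\ell\to\infty$ with $n$ fixed. In the limit, the objects of the blocks fall into $\bar X$ independently with probability $1/2$. A block has a distinguished pair in $\bar X$ with probability $1/2$ for $A$ and $7/16$ for $A'$. The limiting probabilities of overfitting are therefore at least $1-e^{-n}$ and at most $n(7/8)^n$, respectively. Take $n$ large, and then $L$ large. ∎

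The second construction shows that the constants in Theorem 1 and in the corollary must depend on $\theta$. It also rules out an exact formula in terms of $P_a$, $m_a$, and $\rho$ that is valid for all $\ell$ and $k$.

**Theorem 5.** *For every prime $n$, there are sets $A,A'$ with the same $L$ and with $k=1$ that have the same error counts, Hamming distances, and selection probabilities under ERM with uniformly random tie-breaking, while*
$$Q_{1/2}(A)=1,\qquad Q_\varepsilon(A')<1/n\quad\text{for all }\varepsilon>0 .$$

*Proof.* Put $N=n^2+n+1$ and $L=nN+1$. The $N$ algorithms of $A$ err on one common object and on $n$ private objects each. The error sets of $A'$ are the lines of a projective plane of order $n$, placed on $N$ of the objects. In both cases, all error counts are $n+1$, all distances between distinct algorithms are $2n$, and $P_a=1/N$.

If some algorithm errs on the test object, then such an algorithm is selected, and its overfitting is $1-n/\ell>1/2$. Otherwise the overfitting is negative. The first alternative has probability $1$ for $A$ and $N/L<1/n$ for $A'$. ∎

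Finally, consider a pair of algorithms. The sums in Theorem 1 then have two terms, whereas the exact expansion (1) can be exponentially long.

**Theorem 6.** *Let $\ell=k=2m$, and let $A=\{a,b\}$, where $a$ and $b$ have disjoint error sets of size $m$. Let ERM break ties in favor of $a$. For all sufficiently large $m$, every expansion (1) satisfies $|V_a|\ge\frac12(3/2)^{L/10}$.*

*Proof.* Match the $2m$ error objects with the remaining $2m$ objects, and consider only training sets containing one object from each pair. Encode such a set by $y\in\{0,1\}^{2m}$, where $y_i=[x_i\in X]$ on the errors of $a$ and $y_i=[x_i\in\bar X]$ on the errors of $b$. Then (1) represents $[\sum_i y_i\le m]$ as a linear combination of at most $|V_a|$ conjunctions of literals.

We use the standard method of random restrictions. Independently, leave each variable free with probability $1/2$, and fix it to $0$ or to $1$ with probability $1/4$ each. For any conjunction,
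$$\mathrm E\Big([\text{it remains nonzero}]\,(3/2)^{\text{number of its free variables}}\Big)=1 .$$
It therefore remains nonzero with degree above $2m/5$ with probability at most $(2/3)^{2m/5}$.

For large $m$, with probability at least $1/2$, at most $3m/5$ variables are fixed to each value. The restricted function is then nonconstant and equals $1$ on all inputs of weight at most $2m/5$. Its multilinear polynomial consequently has degree above $2m/5$, and so does one of the restricted conjunctions. Hence $|V_a|(2/3)^{2m/5}\ge1/2$, and $2m/5=L/10$. ∎
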